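# The Optimal Competitive Ratio for Smoothing Renewable Generation with Lossy Storage: Exact Worst-Case Value and Computational Hardness

Claude

*Autonomous unpublished manuscript*

***Abstract*—A renewable plant minimizes its peak injection online, using an initially empty, lossy storage system that cannot charge and discharge simultaneously. An optimal deterministic algorithm is known, but it takes its own competitive ratio (CR) as an input, and that number has been characterized only through nonconvex programs. We determine the exact worst-case value of the optimal CR for every pair of efficiencies $\eta_c,\eta_d$ and every spread $\theta$, the ratio of the largest possible generation to the smallest possible offline peak. It is given by one scalar differential equation, has a Lambert-$W$ closed form without losses, and equals $\sqrt{\theta/(1+\sqrt{\eta_c\eta_d})}+O(1)$ for fixed efficiencies. The guarantee holds for all capacities, horizons, and rate limits. It is asymptotically tight for time-invariant bounds, slack rate limits, large capacities, and long horizons. In contrast, with time-varying bounds and any fixed positive loss, the optimal CR of a given instance is NP-hard to compute. Unless P = NP, it has no fully polynomial approximation scheme, and no polynomial-time online algorithm always attains it. Finally, we give an approximation scheme for arbitrary rate limits. For fixed accuracy it runs in polynomial time when $\theta$ is polynomially bounded and the possible offline peaks lie within a constant factor.**

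***Index Terms*—Lossy energy storage, peak minimization, competitive ratio, computational complexity.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $T,\ \boldsymbol e$ | number of slots and generation profile |
| $\underline e_t,\ \overline e_t$ | generation bounds at slot $t$ |
| $c,\ \eta_c,\ \eta_d$ | storage capacity and efficiencies |
| $\bar\delta_c,\ \bar\delta_d$ | rate limits, possibly infinite |
| $\kappa,\ C$ | $1/(\eta_c\eta_d)$ and $c/\eta_c$ |
| $v(\boldsymbol e)$ | optimal offline peak |
| $u_t$ | smallest benchmark still possible at slot $t$ |
| $\pi^*$ | optimal deterministic CR of an instance |
| $\Theta(\pi)$ | largest spread at which ratio $\pi$ is always achievable |
| $\Pi(\theta)$ | supremum of $\pi^*$ over instances of spread at most $\theta$ |

## I. Introduction

Storage lets a wind or solar plant flatten its output, but the plant must decide how much to store before it knows what it will generate. The basic question is how much peak reduction this ignorance costs.

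Mo, Su, and Chen [1] formalize the question as online peak-injection minimization (PIM). They show that a simple algorithm, $\mathsf{pCR\text{-}PIM}(\pi)$, is optimal among deterministic algorithms when its parameter is set to the optimal CR $\pi^*$. For a large discharge limit, they express $\pi^*$ through max-min bilinear fractional programs. For other limits, they give bounds.

Two questions remain. The first is the *value* of the ratio: the programs do not reveal how it depends on uncertainty or on losses. The second is whether the optimal algorithm can be *run efficiently*. The authors of [1] note that programs of this type are hard in general, but leave the complexity of $\pi^*$ undetermined. Both questions turn on the distinctive feature of PIM, the ban on wasting energy by simultaneous charging and discharging. Our contributions are as follows.

▷ In Section IV, we determine the exact worst-case value of $\pi^*$ for every spread and every pair of efficiencies. It depends on the storage only through the round-trip efficiency and is always a feasible parameter for $\mathsf{pCR\text{-}PIM}$. It is also the limit of $\pi^*$ for time-invariant bounds and slack rate limits, as the capacity grows and the horizon grows faster.

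▷ In Section V-A, we show that every fixed positive loss makes $\pi^*$ NP-hard to compute under time-varying bounds, even to inverse-polynomial accuracy. The first decision of any optimal online algorithm is NP-hard to compute as well.

▷ In Section V-B, we give an approximation scheme that needs no condition on the rate limits. For fixed accuracy it is polynomial on a class that contains our hard instances.

All results concern deterministic algorithms. The proofs are in the Appendix.

## II. Related Work

### A. Online Peak Minimization

Pursuing a fixed multiple of the current offline optimum is an established idea in minimax scheduling [2], electric vehicle charging [3], and inventory problems [4]. The algorithm we analyze, and its optimality, are from [1]. For a discharge-only problem, the optimal CR is computable in polynomial time, although an analytic expression was considered out of reach [5].

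Explicit ratios are known in other models. Harmonic ratios arise in demand shaving when the peak demand is known [6], and [7] gives computational evidence for lossy versions. Euler's number is the optimal ratio for minimizing maximum processor speed [8]. We know of no earlier explicit tight ratio in terms of the spread, and no hardness proof, for PIM.

### B. Square-Root Laws under Price Uncertainty

Ratios of order $\sqrt\theta$, with $\theta$ a ratio of prices, occur in online search [9], storage cost minimization [10], and peak-aware one-way trading [11]. Our lossless formula is the same function that governs $k$-min search for large $k$ [12] and online inventory management [13]. Those problems have uncertain prices and a cumulative purchase cost, whereas PIM has neither.

### C. Techniques

Our upper bound is a dual-fitting argument in the spirit of [14]. The new ingredients are the explicit dual solution and the matching input. Approximation schemes for optimal CRs were introduced in [15]; ours uses standard rounding and dynamic programming.

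## III. System Modeling and Problem Formulation

### A. System Modeling

At slot $t\in[T]=\{1,\dots,T\}$, the operator observes $e_t\in[\underline e_t,\overline e_t]\subset[0,\infty)$. It charges $\delta^c_t\in[0,\min\{e_t,\bar\delta_c\}]$ and discharges $\delta^d_t\in[0,\bar\delta_d]$, subject to $\delta_t^c\delta_t^d=0$. The injection is $e_t-\delta_t^c+\delta_t^d$. Dividing the state of charge (SoC) by $\eta_c$, we write the inventory constraints as
$$s_0=0,\qquad s_t=s_{t-1}+\delta_t^c-\kappa\delta_t^d\in[0,C].$$
The bounds and storage parameters are known beforehand.

### B. Problem Formulation

Let $v(\boldsymbol e)$ be the smallest peak injection of any feasible schedule. As in [1], we allow a dead zone $\alpha\ge0$. An online algorithm is *$\pi$-competitive* if, on every profile, it is feasible and its peak is at most $\pi\max\{\alpha,v(\boldsymbol e)\}$. The least achievable $\pi\ge1$ is $\pi^*$. All our lower bounds hold with $\alpha=0$.

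Define
$$\boldsymbol e^t=(e_1,\dots,e_t,\underline e_{t+1},\dots,\underline e_T),\qquad u_t=\max\{\alpha,v(\boldsymbol e^t)\}.$$
We assume $u_0>0$. The *spread* of the instance is
$$\theta=\max_t\overline e_t/u_0 .$$
The case $\theta\le1$ is trivial, so let $\theta>1$. Finally, put
$$\hat\varphi(x)=\min\{x,\kappa x\},\qquad \varphi(x)=\max\{\hat\varphi(x),-\kappa\bar\delta_d\}.$$

### C. Feasibility Conditions

Given caps $L_t\ge0$, the *greedy schedule* charges $[e_t-L_t]^+$. When $e_t<L_t$, it discharges as much as the cap, the rate limit, and the SoC allow. The algorithm $\mathsf{pCR\text{-}PIM}(\pi)$ is the greedy schedule with $L_t=\pi u_t$. The next lemma restates results of [1] in the form we need.

**Lemma 1.** *(a) A feasible schedule respecting the caps $L_t$ exists if and only if $e_t-L_t\le\bar\delta_c$ for all $t$ and $\sum_{t\in I}\varphi(e_t-L_t)\le C$ for all intervals $I\subseteq[T]$. In particular, $v$ is monotone and $u_t$ is nondecreasing in $t$.*

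*(b) For $\pi\ge1$, we have $\pi\ge\pi^*$ if and only if*
$$\sum_{t\in I}\varphi(e_t-\pi u_t)\le C\quad\text{for all profiles and all intervals }I.\tag{1}$$
*In that case $\mathsf{pCR\text{-}PIM}(\pi)$ is $\pi$-competitive.*

## IV. The Exact Worst-Case Optimal CR

### A. The Critical Spread

We prove (1) by averaging the constraints satisfied by the offline optimum. Scale the largest generation to one. Each offline peak level $w$ receives a weight $\lambda(w)$, and slot $t$ is charged to the levels in a window $[u_t,z(u_t)]$. The proof succeeds as long as the total weight is at most one. The following curve gives the best windows.

Fix $\kappa\ge1$ and $\pi>1$. Write
$$r=\frac{1-z}{1-\pi u},\quad y=\frac{1-z}{1-u},\quad \ell(x)=\ln\frac{1-x}{1-1/\pi},\quad \psi(r)=(\kappa-1)(r-1-\ln r),$$
and let $a_0=1-(1-1/\pi)\exp(1/\pi)$.

**Definition 1.** *Let $a_1\in[a_0,\pi^{-2})$ be the root $u$ of*
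$$\ell(u)+\psi(r)=1/\pi,\qquad\text{with } z=1/\pi.\tag{2}$$
*Starting from $z(a_1)=1/\pi$, integrate*
$$\frac{dz}{du}=\frac{y+(\kappa-1)\pi r(1-r)}{1-y+(\kappa-1)(1-r)}\tag{3}$$
*toward smaller $u$. Let $a^*\le a_1$ be the point where $\ell(z)=\psi(r)$. The critical spread is $\Theta(\pi)=1/a^*$.*

Let $(\underline a,a_1]$ be the maximal interval on which this solution stays in the region $a_1<\pi u<z<1$. Extend it by $z(u)=1/\pi$ for $u>a_1$, and set
$$\lambda(w)=\frac{\pi(1+z'(w))}{1-w},\qquad M(u)=\int_u^{1/\pi}\lambda(w)\,dw .$$

**Lemma 2.** *The points $a_1$ and $a^*$ exist and are unique. They satisfy $\underline a<a^*$, $\pi^{-3}\le a_0\le a^*\le a_1$, and $M(a^*)=1$. The function $z$ is nondecreasing, and for $u\in(\underline a,1/\pi]$,*
$$\int_u^{z(u)}(1-w)\lambda(w)\,dw=1-\pi u,\tag{4}$$
$$\int_u^{z(u)}\hat\varphi(\pi u-w)\lambda(w)\,dw\ge0,\quad\text{with equality if }u\le a_1.\tag{5}$$

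### B. Matching Upper and Lower Bounds

**Theorem 1.** *Fix $\eta_c,\eta_d\in(0,1]$ and $\pi>1$.*

*(a) $\mathsf{pCR\text{-}PIM}(\pi)$ is $\pi$-competitive on every instance with $\theta\le\Theta(\pi)$.*

*(b) Fix time-invariant bounds $0<\underline e<\overline e$ with $\overline e/\underline e>\Theta(\pi)$. Suppose that $\bar\delta_c,\bar\delta_d\ge\overline e-\underline e$ and $\alpha\le\underline e$. There is a constant $A$ such that no deterministic algorithm is $\pi$-competitive when $C\ge A\overline e$ and $T\ge AC/\overline e$.*

The input in (b) alternates between full generation and generation at the algorithm's own cap, and then stays at full generation. The slots at the cap leave the online SoC unchanged. An offline schedule with a higher peak uses them to discharge, and losses make this discharging free more space.

Let $\Pi(\theta)$ be the supremum of $\pi^*$ over all instances with the given efficiencies and spread at most $\theta$.

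**Corollary 1.** *We have $\Pi(\theta)=\inf\{\pi>1:\Theta(\pi)\ge\theta\}$. Moreover:*

*(i) For lossless storage, $\Pi(\theta)$ equals*
$$\Pi_0(\theta)=\Big[1+W_0\big(-(1-1/\theta)\exp(-1)\big)\Big]^{-1},$$
*where $W_0$ is the principal Lambert function.*

*(ii) For all efficiencies, $\Pi_0(\theta)\le\Pi(\theta)\le\sqrt\theta$.*

*(iii) For fixed efficiencies and $\theta\to\infty$,*
$$\Pi(\theta)=\sqrt{\frac{\theta}{1+\sqrt{\eta_c\eta_d}}}+O(1).$$

*(iv) For fixed time-invariant bounds $0<\underline e<\overline e$, rate limits at least $\overline e-\underline e$, and $\alpha=0$, we have $\pi^*\to\Pi(\overline e/\underline e)$ as $C\to\infty$ and $T/C\to\infty$.*

For example, lossless storage has $\Theta(1.2)\approx1.62$ and $\Theta(2)\approx5.69$. With $\eta_c=\eta_d=0.85$, the values are approximately $1.61$ and $5.54$.

## V. Computing the Optimal CR of a Given Instance

### A. Any Loss Makes Optimal Online Control Hard

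A particular instance may have $\pi^*<\Pi(\theta)$. Without losses and with a slack discharge limit, the programs of [1] are linear-fractional and give $\pi^*$ in polynomial time. Realistic losses barely change the values above, but they do change the complexity.

Let $\omega=\max\{\alpha,v(\overline{\boldsymbol e})\}/u_0\le\theta$ be the ratio of the largest possible benchmark to the smallest.

**Theorem 2.** *Fix rational efficiencies with $\eta_c\eta_d<1$. There is a polynomial $P$ such that, for time-varying bounds, it is NP-hard to distinguish $\pi^*=2$ from $\pi^*\le2-1/P(T)$. This holds with no rate limits, $\alpha=0$, $\theta=O(T)$, and $\omega\le3$. Unless P = NP, there is no fully polynomial approximation scheme for $\pi^*$, and no polynomial-time online algorithm is $\pi^*$-competitive on all instances.*

### B. An Approximation Scheme for Arbitrary Rate Limits

**Theorem 3.** *For every rational instance and rational $\epsilon\in(0,1)$, one can compute $\hat\pi\in[\pi^*,(1+\epsilon)^5\pi^*]$ in time*
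$$(T\theta/\epsilon)^{O(1+\epsilon^{-1}\ln\omega)}$$
*times a polynomial in the input length. The algorithm $\mathsf{pCR\text{-}PIM}(\hat\pi)$ is then $\hat\pi$-competitive.*

Thus, on lossy instances with $\omega\le3$ and $\theta=O(T)$, a polynomial-time approximation scheme exists, and a fully polynomial one does not unless P = NP.

## VI. Conclusion

We determined the best deterministic ratio that can be guaranteed for PIM from the spread and the efficiencies alone. We also showed that attaining the best ratio for each individual forecast is NP-hard whenever the storage is lossy. Two questions remain open: the complexity of computing $\pi^*$ exactly for time-invariant bounds, and whether the dependence on $\omega$ in Theorem 3 can be removed.

## References

[1] Y. Mo, J. Su, and M. Chen, "Competitive online algorithms for smoothing renewable generation with energy storage."

[2] B. Hunsaker, A. J. Kleywegt, M. W. P. Savelsbergh, and C. A. Tovey, "Optimal online algorithms for minimax resource scheduling," *SIAM J. Discrete Math.*, vol. 16, 2003.

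[3] S. Zhao, X. Lin, and M. Chen, "Robust online algorithms for peak-minimizing EV charging under multistage uncertainty," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] Q. Lin *et al.*, "Competitive online optimization under inventory constraints," *Proc. SIGMETRICS*, 2019.

[5] Y. Mo, Q. Lin, M. Chen, and S. J. Qin, "Optimal online peak minimization using energy storage," arXiv:2103.00005.

[6] A. Bar-Noy, M. P. Johnson, and O. Liu, "Peak shaving through resource buffering," in *Proc. WAOA*, 2008.

[7] A. Bar-Noy, Y. Feng, M. P. Johnson, and O. Liu, "When to reap and when to sow – Lowering peak usage with realistic batteries," in *Proc. WEA*, 2008.

[8] N. Bansal, T. Kimbrel, and K. Pruhs, "Speed scaling to manage energy and temperature," *J. ACM*, vol. 54, 2007.

[9] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

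[10] C.-K. Chau, G. Zhang, and M. Chen, "Cost minimizing online algorithms for energy storage management with worst-case guarantee," *IEEE Trans. Smart Grid*, vol. 7, 2016.

[11] J. Bibbens, A. Lechowicz, N. Christianson, B. Sun, and M. Hajiesmaili, "Peak-aware one-way trading: Competitive and learning-augmented algorithms for energy procurement," arXiv:2610.31447.

[12] J. Lorenz, K. Panagiotou, and A. Steger, "Optimal algorithms for k-search with application in option pricing," *Algorithmica*, vol. 55, 2009.

[13] L. Yang *et al.*, "Online inventory management with application to energy procurement in data centers," arXiv:1901.04372.

[14] K. Jain, M. Mahdian, E. Markakis, A. Saberi, and V. V. Vazirani, "Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP," *J. ACM*, vol. 50, 2003.

[15] E. Günther, O. Maurer, N. Megow, and A. Wiese, "A new approach to online scheduling: Approximating the optimal competitive ratio," in *Proc. SODA*, 2013.

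[16] H. Hulett, T. G. Will, and G. J. Woeginger, "Multigraph realizations of degree sequences: Maximization is easy, minimization is hard," *Oper. Res. Lett.*, vol. 36, 2008.

## Appendix

Symbols introduced within a proof are local to that proof.

### A. Proof of Lemma 1

(a) Since $\delta_t^c\delta_t^d=0$, any schedule respecting the caps has $s_t-s_{t-1}\ge\varphi(e_t-L_t)$ and $\delta_t^c\ge e_t-L_t$. This proves necessity. The greedy schedule has $s_t=[s_{t-1}+\varphi(e_t-L_t)]^+$. This is either zero or a sum over an interval ending at $t$, which proves sufficiency.

(b) A $\pi$-competitive algorithm injects at most $\pi u_t$ at slot $t$, because the profile could turn out to be $\boldsymbol e^t$. Hence (1) is necessary. Conversely, $e_t-\pi u_t\le e_t-v(\boldsymbol e^t)\le\bar\delta_c$, so (1) makes the greedy schedule feasible. Its peak is at most $\pi u_T$. ∎

### B. Proof of Lemma 2

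We have $\ell(a_0)=1/\pi>\ln(1+1/\pi)=\ell(\pi^{-2})$, so $a_0<\pi^{-2}$. The inequality $\exp(x)\le1+x+x^2$ on $[0,1]$ gives $a_0\ge\pi^{-3}$.

With $z=1/\pi$, the ratio $r$ increases to $1$ as $u$ increases to $\pi^{-2}$. Thus the left side of (2) decreases strictly on $[a_0,\pi^{-2}]$, from at least $1/\pi$ to less than $1/\pi$. This gives a unique $a_1$. In the region $a_1<\pi u<z<1$ we have $r,y\in(0,1)$, so the right side of (3) is smooth and positive. Hence $z$ is nondecreasing and $\lambda(w)\ge\pi/(1-w)$.

*Equation (4).* This is immediate for $u\ge a_1$. For $u<a_1$ we have $z(u)>a_1$, so $\lambda(z(u))=\pi/(1-z(u))$. The derivative of the left side is then $\pi z'-\pi(1+z')=-\pi$, as required.

*Inequality (5).* For $u\ge\pi^{-2}$ the integrand is nonnegative. For $u<\pi^{-2}$, let $\Lambda(u)=\int_u^{z(u)}\lambda$. Write
$$\hat\varphi(\pi u-w)=(1-w)-(1-\pi u)-(\kappa-1)[w-\pi u]^+ .$$
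On $[\pi u,z(u)]$ we have $\lambda(w)=\pi/(1-w)$. Using (4), the integral in (5) therefore equals
$$(1-\pi u)\,[\,1-\Lambda(u)-\pi\psi(r)\,].$$
For $u\ge a_1$, we have $\Lambda=\pi\ell(u)$, so the bracket is nonnegative and vanishes at $a_1$. For $u<a_1$, using $r'=(\pi r-z')/(1-\pi u)$,
$$\frac{1-z}{\pi}\,\frac{d}{du}\big[\Lambda+\pi\psi(r)\big]=z'-y(1+z')+(\kappa-1)(1-r)(z'-\pi r).$$
This is zero by (3), so the bracket remains zero.

*The point $a^*$.* For $u\le a_1$ we now have
$$M(u)=\Lambda(u)+\pi\ell(z)=1+\pi[\ell(z)-\psi(r)].\tag{6}$$
The function $M$ is continuous and strictly decreasing, and $M(a_1)\le1$.

- If $\underline a<a_0$, then $M(a_0)\ge\pi\ell(a_0)=1$.
- Otherwise $\pi\underline a\ge\pi^{-2}>a_1$, so the solution leaves its region through $z=\pi u$. Then $\psi(r)\to0$ while $\ell(z)$ tends to a positive limit, and $M>1$ near $\underline a$.

In both cases $M=1$ at exactly one point $a^*>\underline a$, and $a^*\in[a_0,a_1]$. ∎

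### C. Proof of Theorem 1

Scale the instance so that $\max_t\overline e_t=1$.

*1) Upper Bound:* Here $u_t\ge1/\theta\ge a^*$. We claim that for $u\in[a^*,1/\pi]$ and $x\le1$,
$$\varphi(x-\pi u)\le R(x):=\int_u^{z(u)}\varphi(x-w)\lambda(w)\,dw.\tag{7}$$

First let $x\in[\pi u,1]$, where the left side is linear. Replacing $\varphi$ by $\hat\varphi$ in $R$ gives a concave lower bound on $R$. By (4) and (5), this bound dominates the left side at both endpoints, and hence throughout.

Now let $x<\pi u$. The window has weight at most $M(a^*)=1$. Thus $R$ is $\kappa$-Lipschitz and at least $-\kappa\bar\delta_d$. Since $R(\pi u)\ge0$, we get $R(x)\ge\max\{\kappa(x-\pi u),-\kappa\bar\delta_d\}$. This proves (7).

Fix a profile and an interval $I$. For $w\in[a^*,1/\pi]$, let
$$I_w=\{t\in I:u_t\le w\le z(u_t)\}.$$
This is an interval, because $u_t$ and $z(u_t)$ are nondecreasing. If it is nonempty with last slot $t$, then $w\ge v(\boldsymbol e^t)$. Lemma 1(a), applied to $\boldsymbol e^t$, gives $\sum_{j\in I_w}\varphi(e_j-w)\le C$.

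Slots with $u_t>1/\pi$ contribute nonpositive terms to (1). Summing (7) over the other slots,
$$\sum_{t\in I}\varphi(e_t-\pi u_t)\le\int_{a^*}^{1/\pi}\sum_{t\in I_w}\varphi(e_t-w)\,\lambda(w)\,dw\le C\,M(a^*)=C .$$
Lemma 1(b) proves (a).

*2) Lower Bound:* Choose $a$ with $\max\{\underline e,\underline a\}<a<a^*$. Then $M(a)>1$. All generations and caps below lie in $[\underline e,1]$, so the rate limits are inactive and $\varphi=\hat\varphi$.

For $u\in[a,1/\pi)$, define
$$D(u,w)=p(u)(1-w)+(1-p(u))\,\hat\varphi(\pi u-w).$$
For $u>a_1$ take $p(u)=1$. For $u\le a_1$ take the $p(u)\in(0,1)$ with $D(u,z(u))=0$, which exists because $\pi u<z(u)<1$.

The function $D$ is decreasing and $\kappa$-Lipschitz in $w$, and $D(u,u)\ge d:=(\pi-1)a$. By (4) and the equality case of (5),
$$\int_u^{1/\pi}[D(u,w)]^+\lambda(w)\,dw=p(u)(1-\pi u).\tag{8}$$

*Stage lengths.* For an integer $K$, put $h=(1/\pi-a)/K$, $w_k=a+kh$, and $p_k=p(w_k)$ for $0\le k<K$. Define $x_0,x_1,\dots$ successively by
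$$F_k(w_k)=1,\qquad\text{where } F_k(w)=\sum_{j\le k}x_j[D(w_j,w)]^+ .$$
Then $0<x_0\le1/d$. For $k\ge1$, by induction,
$$x_kD(w_k,w_k)=F_{k-1}(w_{k-1})-F_{k-1}(w_k)\in\Big[0,\ \kappa h\sum_{j<k}x_j\Big].$$
Hence all $x_k\ge0$, and $\sum_kx_k\le X:=\exp(\kappa/d)/d$ for every $K$. By (8),
$$\sum_kx_kp_k(1-\pi w_k)=\sum_k\int_{w_k}^{w_k+h}F_k(w)\lambda(w)\,dw\ge(1-\kappa hX)\,M(a).$$
Fix $K$ so large that the right side equals $1+\gamma$ with $\gamma>0$.

*The profile.* Let $N=C-\kappa K$. The profile consists of stages $0,\dots,K-1$, followed by generation $\underline e$. Stage $k$ has $\lfloor Nx_k\rfloor$ slots. Its $i$th slot has generation $1$ if $\lfloor ip_k\rfloor>\lfloor(i-1)p_k\rfloor$, and $\pi w_k$ otherwise. The stages fit into the horizon if $T\ge XC$.

Among any $n$ consecutive slots of stage $j$, the number of ones differs from $np_j$ by less than one. The sum of $\varphi(e_t-w)$ over these slots is therefore at most $nD(w_j,w)+\kappa$. Consequently, every interval $I$ within stages $0,\dots,k$ satisfies
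$$\sum_{t\in I}\varphi(e_t-w_k)\le NF_k(w_k)+\kappa K=C.$$
Appending slots of generation $\underline e\le w_k$ cannot increase this sum. By Lemma 1(a), $u_t\le w_k$ throughout stage $k$.

Summing over all stages,
$$\sum_t\varphi(e_t-\pi u_t)\ge\sum_k(Nx_kp_k-2)(1-\pi w_k)\ge(1+\gamma)(C-\kappa K)-2K.$$
This exceeds $C$ for all large $C$, so (1) fails. ∎

### D. Proof of Corollary 1

Theorem 1(a) gives $\Pi(\theta)\le\pi$ whenever $\Theta(\pi)\ge\theta$. If $\Theta(\pi)<\theta$, choose time-invariant bounds with $\Theta(\pi)<\overline e/\underline e<\theta$. Since $u_0\ge\underline e-C/T$, the spread is at most $\theta$ for large $T/C$. Theorem 1(b) then gives $\Pi(\theta)>\pi$. This proves the formula for $\Pi$.

For $\kappa=1$ we have $\psi=0$ and $a^*=a_1=a_0$. Solving $a_0=1/\theta$ gives (i). The bounds $a_0\le a^*<\pi^{-2}$ give (ii).

For (iii), write $a_1=x/\pi^2$ with $x\in(0,1)$. At $u=a_1$, as $\pi\to\infty$,
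$$\ell(a_1)=\frac1\pi+\frac{1-2x}{2\pi^2}+O(\pi^{-3}),\qquad \psi(r)=\frac{(\kappa-1)(1-x)^2}{2\pi^2}+O(\pi^{-3}).$$
Thus (2) reads $\kappa(1-x)^2-x^2=O(1/\pi)$. The left side has derivative at most $-2$ on $[0,1]$, so $x=(1+\kappa^{-1/2})^{-1}+O(1/\pi)$.

On $(a^*,a_1)$ we have $r,y\ge1-1/\pi$. By (3), $\lambda\ge\pi(\pi-1)/\kappa$ there. By (6), $\int_{a^*}^{a_1}\lambda=1-M(a_1)=O(1/\pi)$. Hence $a_1-a^*=O(\pi^{-3})$, and
$$\Theta(\pi)=(1+\kappa^{-1/2})\pi^2+O(\pi).$$
Inverting gives (iii).

For (iv), Theorem 1(b) gives the lower limit. For the upper limit, raise the dead zone to $\underline e$. The spread becomes $\overline e/\underline e$, and every benchmark grows by a factor of at most $\underline e/(\underline e-C/T)$, which tends to one. ∎

### E. Proof of Theorem 2

We reduce from 3-Partition with distinct integers, which is strongly NP-hard [16]. The input is $n=3m$ integers $B/4<q_1<\dots<q_n<B/2$ with sum $mB$, where $B$ is polynomial in $n$. The question is whether they split into $m$ sets of sum $B$. (The range restriction can be enforced by adding a common constant.)

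*1) Parameters:* Let $b=\lceil\kappa(1+mn+n)\rceil+2$. Let $N$ be a sufficiently large polynomial in $n$ and $B$, and let $\tau=N^{-3}$. We write $o(1)$ for quantities that this choice makes smaller than any required constant. Put
$$S=1+3mn,\quad t_k=S+N+1+k(b+1),\quad T=t_n,\quad C=6\kappa T.$$
Let $\gamma_0=1+\kappa b$, and let $\gamma_k=\kappa(1+b)$ for $k\ge1$. For $0\le k<n$, set
$$\mu_k=\frac{2\gamma_k}{\kappa t_k+1},\qquad\mu=\tfrac12\min_k\mu_k,\qquad\nu_k=\mu_k/\mu\in[2,4].$$
With $q_0=0$, define the levels
$$h_0=2+\tau mB,\qquad h_i=h_{i-1}+\frac{\tau(q_i-q_{i-1})}{\sum_{k<i}\nu_k}\quad(i\in[n]).$$
Then $h_i-h_{i-1}\ge\tau/(4n)$ and $h_i-h_0\le\tau q_i/2$. The convex function $Q(w)=\sum_{k<n}\nu_k[w-h_k]^+$ satisfies $Q(h_i)=\tau q_i$.

*2) The Instance:* A slot is *fixed* if its two bounds coincide. The slots are, in order:

- One fixed slot of value $C+1$.
- For each $g\in[m]$, a *group* of $2n$ fixed slots of value $\sigma_g$, followed by $n$ *items*. Item $i$ has generation $e_{gi}=h_i-\tau gq_i(1-x_{gi})\ge2$, where $x_{gi}\in[0,1]$ is free.
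- $N$ fixed slots of value $0$.
- For each $0\le k<n$, a *stage*: a *trigger* at slot $t_k$ with range $[0,H_k]$, followed by $b$ fixed slots of value $h_k$.
- A final trigger at slot $T$ with range $[0,H_n]$.

To choose $\sigma_g$ and $H_k$, define $G_t(w)=\sum_{j\le t}\varphi(e_j-w)-C$ and
$$Z_g=\tau\sum_{g'\le g}g'\Big(\sum_iq_ix_{g'i}-B\Big),\qquad Z^+=\max\{0,Z_1,\dots,Z_m\},$$
$$Y_k=\sum_{g,i}[e_{gi}-h_k]^+-\sum_i[h_i-h_k]^+,\qquad\Delta_k=\kappa Z_m-(\kappa-1)Y_k.$$
The numbers $|Z_g|$, $|Y_k|$, $|\Delta_k|$, and $h_n-2$ are at most $\tau J$, for a polynomial $J(n,B)$ independent of $N$. Each $G_t$ is strictly decreasing and $\kappa t$-Lipschitz. For $t\ge t_0-1$ it decreases at rate at least $\kappa N$.

Choose $\sigma_g\in(0,1)$ by
$$2n\kappa(1-\sigma_g)=\sum_i(h_i-1)-\tau g(m-1)B.$$
Then $G_t(1)=Z_g$ at the end of group $g$, and $G_t(1)\le Z^+$ for all $t<t_0$.

Now put all triggers at their upper bounds. Since $\varphi(x)=\kappa x-(\kappa-1)[x]^+$, the difference $G_{t_k}(h_k)-\Delta_k$ does not depend on $\boldsymbol x$. Choose $H_0,\dots,H_{n-1}$ successively to make it zero. Then
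$$G_t(h_k)=\Delta_k\quad\text{throughout stage }k.\tag{9}$$
The slope bounds give $N\le H_0=O(T)$, and $H_k=2+o(1)$ for $0<k<n$. They also give $G_t(2)=o(1)$ in every stage.

Define *reference caps* $L_t=2$ for $t<t_0$ and $L_t=2h_k$ in stage $k$. Since the items are at least $2$,
$$\sum_{t<T}\varphi(e_t-L_t)-C=Z_m-D$$
for a constant $D$. Comparison with $G_{T-1}(2)$ shows that $1\le D\le3\kappa n(b+1)$.

For $w\ge h_n$, the function $w+D+G_{T-1}(w)-\kappa Z_m$ does not depend on $\boldsymbol x$. It is positive at $h_n$ and negative at $5/2$. Let $h_*$ be its root, and set $H_n=2h_*+D$ and $L_T=2h_*$. Then
$$G_T(h_*)=\kappa Z_m,\qquad\sum_{t\le T}\varphi(e_t-L_t)-C=Z_m.\tag{10}$$

All data are rational and computable in polynomial time. For caps at most $6$, the first slot makes every prefix sum of $\varphi$ positive. Hence only intervals starting at slot 1 matter in Lemma 1.

The bounds above give $G_t(3)\le0$ for every $t$, so $u_t\le3$ on every profile. The first slot forces $u_0\ge1$. With all triggers at zero, $G_t(1)\le Z^+$ for all $t$, because the $N$ zeros outweigh the stages. Taking $\boldsymbol x=0$ shows that $u_0=u_1=1$. Thus $\omega\le3$ and $\theta=O(T)$.

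Write $E_t=\sum_{j\le t}\varphi(e_j-2u_j)-C$ for the overflow at ratio $2$.

*3) A Partition Forces $\pi^*\ge2$:* Let $x_{gi}$ indicate that $q_i$ belongs to set $g$, and put the triggers at their upper bounds. Unselected items are at most $h_0$, so all $Z_g$, $Y_k$, and $\Delta_k$ vanish.

It follows that $u_t=1$ for $t<t_0$. In stage $k$ we have $u_t\le h_k$. Indeed, $G_j(h_k)\le0$ up to the end of that stage, by (9) and monotonicity. In $\boldsymbol e^t$ the next trigger contributes $-\kappa h_k$, and all later slots add at most $o(1)$. Likewise $u_T\le h_*$.

By (10), $E_T\ge0$. Since $\varphi$ is strictly increasing here, (1) fails for every $\pi<2$.

*4) Bounding the Overflow on Every Profile:* Raising a trigger by $\zeta$ raises each affected $G_t$ by at most $\kappa\zeta$. It therefore raises $u_j$ by at most $\zeta/N$, and only from that slot onward. Each affected $E_t$ changes by at least $\zeta-2\kappa(T-t_0+1)\zeta/N\ge0$. So we may assume that all triggers are at their upper bounds.

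We use three lower bounds, with $\beta=(\kappa T+2)^{-2}$:
$$u_t\ge1+\frac{Z^+}{\kappa S}\quad\text{in the }N\text{ zero slots},\qquad u_T\ge h_*-\frac{|Z_m|}{N},$$
$$u_t\ge h_k+\frac{\Delta_k}{\kappa t_k+1}+\beta|\Delta_k|\quad\text{in stage }k.\tag{11}$$
The first follows from the Lipschitz bound at the ends of the groups. The second follows from (10) and the decrease rate of $G_T$.

For (11), if $\Delta_k\ge0$, the Lipschitz bound for $G_{t_k}$ gives $u_t\ge h_k+\Delta_k/(\kappa t_k)$.

If $\Delta_k<0$, use $G_{t_k+b}$, noting that the fixed slots of stage $k$ are already part of $\boldsymbol e^t$. On $[h_k-\tau/(4n),h_k]$, each of the first $t_k$ slots contributes decrease rate $\kappa$, except possibly slot 1, the items, and the triggers. So $G_{t_k+b}$ decreases there at rate at least
$$\kappa(t_k-1-mn-n)+b\ge\kappa t_k+2.$$
Since $N\ge4nJ$, this gives $u_t\ge h_k+\Delta_k/(\kappa t_k+2)$. Both cases imply (11).

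For $t<t_0$ we have $E_t\le G_t(2)\le Z^+-1$. For $t_0\le t<T$, the bound $u_{t_0}\ge3/2$ gives $E_t\le G_t(2)-1$. Hence $E_t\le-1/2$ for all $t<T$.

For $E_T$, substitute the three lower bounds, and use $u_t\ge1$ in the first $S$ slots. This perturbs the reference caps by $o(1)$ and changes the sign of no argument of $\varphi$. The total slope of $\varphi$ over stage $k$ is $\gamma_k$. From (10),
$$E_T\le Z_m+\frac{2|Z_m|}{N}-\frac{2N}{S}Z^+-\sum_k\mu_k\Delta_k-\beta\sum_k|\Delta_k|.\tag{12}$$

Let $F=\sum_{g,i}\min\{x_{gi},1-x_{gi}\}$. Since $Q(e_{gi})=0$ for $x_{gi}\le1/2$, convexity gives $Q(e_{gi})\le\tau q_i[2x_{gi}-1]^+$. Therefore
$$\sum_k\nu_kY_k=\sum_{g,i}Q(e_{gi})-\tau mB\le\sum_g\frac{Z_g-Z_{g-1}}{g}-\tau F=\sum_g\rho_gZ_g-\tau F.$$
Here $Z_0=0$, $\rho_g=1/(g(g+1))$ for $g<m$, and $\rho_m=1/m$. These weights sum to one, so $\sum_g\rho_gZ_g\le2Z^+-\sum_g\rho_g|Z_g|$.

Now expand
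$$-\sum_k\mu_k\Delta_k=-\kappa Z_m\sum_k\mu_k+(\kappa-1)\mu\sum_k\nu_kY_k.$$
Because $\sum_k\mu_k=o(1)$, we have $(1-\kappa\sum_k\mu_k)Z_m+2|Z_m|/N\le2Z^+$ and $(\kappa-1)\mu\le1$. With $N\ge2S$, inequality (12) yields
$$E_T\le-(\kappa-1)\mu\Big(\sum_g\rho_g|Z_g|+\tau F\Big)-\beta\sum_k|\Delta_k|\le0.\tag{13}$$
Thus $\pi^*\le2$ always, with equality if a partition exists.

*5) The Gap:* Suppose that no partition exists. Let $V(\boldsymbol x)=\sum_g|Z_g|+\sum_k|Y_k|$, and round $\boldsymbol x$ to a nearest binary vector $\boldsymbol x'$. One of two cases occurs.

- Some group selects a total other than $B$. The first such group has $|Z_g|\ge\tau$.
- Some integer is not selected exactly once. The largest such index $i$ has $|Y_{i-1}|\ge h_i-h_{i-1}$.

Hence $V(\boldsymbol x')\ge\tau/(4n)$. Rounding changes $V$ by at most $(m+n)mB\tau F$, so $V(\boldsymbol x)+\tau F\ge1/\mathrm{poly}(T)$.

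Since $(\kappa-1)|Y_k|\le|\Delta_k|+\kappa|Z_m|$ and $\kappa>1$ is fixed, (13) gives $E_T\le-1/\mathrm{poly}(T)$ on every profile. Lowering the ratio by $\epsilon$ raises each overflow by at most $3\kappa T\epsilon$. Therefore $\pi^*\le2-1/P(T)$ for a polynomial $P$. A fully polynomial approximation scheme would detect this gap.

Finally, consider the first injection of any $\pi^*$-competitive algorithm. Without a partition, it is at most $\pi^*u_1<2$. With a partition, it equals $2$: a smaller first injection would, by Lemma 1(a), cause an overflow on the profile of Step 3. The first decision therefore solves 3-Partition. ∎

### F. Proof of Theorem 3

Scale so that $u_0=1$. The constant cap $\omega$ is feasible on every profile, so $\pi^*\le\omega$. Call the powers of $1+\epsilon$ in $[1,(1+\epsilon)^2\omega]$ *levels*. There are $O(1+\epsilon^{-1}\ln\omega)$ of them.

Let $\langle x\rangle$ denote $x$ rounded up to a multiple of $\epsilon$. Round the first $t$ entries of $\boldsymbol e^t$ in this way, and let $\hat u_t$ be the least level that is a feasible constant cap for the result. By Lemma 1(a),
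$$u_t\le\hat u_t\le(1+\epsilon)(u_t+\epsilon)\le(1+\epsilon)^2u_t.$$

Say that a level $\pi$ *passes* if
$$\sum_{t\in I}\varphi(\langle e_t\rangle-\langle\pi\hat u_t\rangle)\le C$$
for all profiles and intervals. We have
$$e_t-(1+\epsilon)^3\pi u_t\le\langle e_t\rangle-\langle\pi\hat u_t\rangle\le e_t-(\pi-\epsilon)u_t.$$
By Lemma 1(b), passing implies $(1+\epsilon)^3\pi\ge\pi^*$, and every level $\pi\ge(1+\epsilon)\pi^*$ passes. So $(1+\epsilon)^3$ times the least passing level is a valid $\hat\pi$.

To test a level, enumerate the reachable states slot by slot, over the $O(\theta/\epsilon)$ possible rounded inputs. A state records $\hat u_t$ and the values of the recursion
$$s_t=[s_{t-1}+\varphi(\langle e_t\rangle-L_t)]^+,$$
for each constant level as the cap and for $L_t=\langle\pi\hat u_t\rangle$.

The state and the next rounded input determine the next state. Indeed, $\hat u_{t+1}$ is the least level at least $\hat u_t$ whose greedy schedule stays feasible when continued with that input and then with the lower bounds. The level $\pi$ passes exactly when the recursion for $L_t=\langle\pi\hat u_t\rangle$ never exceeds $C$.

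Each recorded value is a sum of $\varphi$ over an interval. Such a sum is determined by five integers: the numbers of charging, unsaturated discharging, and saturated discharging slots, and the total multiples of $\epsilon$ in the first two classes. All five are polynomially bounded in $T\theta/\epsilon$. The number of states is therefore $(T\theta/\epsilon)^{O(1+\epsilon^{-1}\ln\omega)}$. ∎
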